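\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Bridge-type estimation with multiple penalties in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the oracle properties of the Bridge-type estimator of De Gregorio and Iafrate to models with more parameters than observations. A finite-sample theorem, in which the weight matrix may be singular, contains their fixed-dimensional result.

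We verify its hypotheses, without assuming ergodicity, for discretely observed stochastic differential equations whose drift and diffusion coefficient are both sparse. Suppose that there are $n$ observations on $[0,T]$ and that $s$ out of $p\ge n$ diffusion parameters are nonzero. These parameters are selected exactly, with asymptotically normal estimates, once their squares exceed a multiple of $n^{-1}(\log p)(1+s\log p/T)$. A matching lower bound shows that this order is optimal.
\end{abstract}

\maketitle

\section{Introduction}

When few parameters of a model are nonzero, a penalty can estimate and select them in a single step. The Bridge penalty $\sum_j\lambda_j|\theta_j|^q$, $0<q\le1$, ranges from the LASSO at $q=1$ to the information criteria as $q\to0$. Following \cite{fanli}, a procedure is called oracle if
\begin{itemize}
\item[i)] it finds the nonzero parameters with probability tending to one;
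\item[ii)] it estimates them asymptotically as well as if their positions were known.
\end{itemize}

For stochastic processes it is convenient to penalize a quadratic approximation of the loss \cite{wangleng,degiacus,suz}. De Gregorio and Iafrate \cite{DI} did so with several Bridge penalties, one for each group of parameters sharing a rate of convergence, and proved the oracle properties. Their main example is an ergodic diffusion observed $n$ times on $[0,T]$, where the drift and diffusion parameters have rates $T^{-1/2}$ and $n^{-1/2}$. They assume that the dimension is fixed, that the unpenalized estimator is consistent, and that the normalized Hessian has a positive definite limit. The high-dimensional case is left open in \cite[Remark 3.2]{DI}.

Later work on this approach provides algorithms \cite{path} and non-asymptotic error bounds for an Elastic-Net version \cite{enet}. Most of the literature on high-dimensional diffusions concerns the drift of an ergodic process; see \cite{gm,mpp} for support recovery and \cite{dj} for minimax estimation from discrete data. For a sparse diffusion coefficient, \cite{fn} proves consistency of the Dantzig selector under an assumed condition on the design. We know of no earlier result giving the signal strength needed to select the parameters of a high-dimensional diffusion coefficient.

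In this paper we prove the oracle properties in high dimension. Our motivating example is a system of $d$ interacting equations, one of which is
\[
\de X^1_t=(c_1+\alpha'z(X_t))\,\de t+(c_2+\beta'z(X_t))^{1/2}\,\de W^1_t,\qquad \alpha,\beta\in\re^p .
\]
Both $d$ and $p$ may be much larger than $n$. The unpenalized estimator is then not unique and the Hessian is singular. We assume neither ergodicity nor a restricted eigenvalue condition. If $p\ge n$ and $\beta$ has $s$ nonzero entries, the Bridge-type estimator of $\beta$ is oracle when
\begin{equation}\label{eq:intro}
\min_{j:\beta_j\ne0}\beta_j^2\ \ge\ C\,\frac{\log p}{n}\Big(1+\frac{s\log p}{T}\Big).
\end{equation}
With a small constant in place of $C$, no method can select the model uniformly. Thus $s$ may be far larger than $T$, but the rate $n^{-1/2}$ ceases to govern selection once $s\log p$ exceeds $T$. The drift is selected at the same time.

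The deterministic part of our argument is close to the theory of concave penalties in linear regression \cite{hhm,zz}. It uses Maurey's random rounding, as in \cite{oliveira}. Restricted eigenvalues of order $1/(s\log p)$ are known for unit root regressors \cite{meishi,clms}, and the second factor in \eqref{eq:intro} has the same origin. The main difficulty is that the regressors $z(X_t)$ depend on the noise, so that martingale inequalities alone lose a factor depending on $s$. To avoid this loss we condition on a subsample of the path. We then show that the subsample carries almost no information on the noise in the realized variances, uniformly in $d$. This step combines Bismut's integration by parts \cite{bismut} with Stein's method, in the spirit of \cite{np}.

Section \ref{sec2} defines the estimator and Section \ref{sec3} gives its oracle properties in a general setting. Section \ref{sec4} contains the main results, on stochastic differential equations. The proofs are in Section \ref{sec5}.

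\section{Bridge-type estimation with a singular weight matrix}\label{sec2}

Let $\theta=(\theta^1,\dots,\theta^m)\in\Theta=[-R,R]^{\mathfrak p}$ consist of $m$ groups of parameters, with coordinates numbered $j=1,\dots,\mathfrak p$. The true value $\theta_0$ has support $S$. All these objects may depend on $n$. The subscripts $\star$ and $\bullet$ denote restriction to $S$ and to its complement. We write $|u|$, $|u|_1$ and $|u|_0$ for the Euclidean norm, the $\ell^1$ norm and the number of nonzero entries.

\begin{definition}
Let $\hat G$ be a random positive semidefinite matrix and $\tilde\theta$ a random vector. Put $\langle u,v\rangle=u'\hat Gv$ and $\|u\|^2=\langle u,u\rangle$. Given possibly random weights $\lambda_j>0$ and exponents $q_j\in(0,1]$, the latter constant on each group, a Bridge-type estimator is any
\begin{equation}\label{eq:est}
\hat\theta\in\arg\min_{\theta\in\Theta}\mathcal F_n(\theta),\qquad
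\mathcal F_n(\theta)=\|\theta-\tilde\theta\|^2+\sum_{j=1}^{\mathfrak p}\lambda_j|\theta_j|^{q_j}.
\end{equation}
\end{definition}

This is the estimator of \cite{DI}, except that $\hat G$ need not be invertible. Every weighted least squares loss equals $\|\theta-\tilde\theta\|^2$ up to a constant, with $\tilde\theta$ any of its minimizers, even if $\mathfrak p>n$. The \emph{oracle estimator} $\theta^\circ$ minimizes $\|\theta-\tilde\theta\|$ over all $\theta\in\re^{\mathfrak p}$ with $\theta_\bullet=0$.

\section{Oracle properties}\label{sec3}

Choose rates $r_j>0$ with $r_j^2\hat G_{jj}\le1$, a noise level $\nu>0$ and a number $\phi>0$. They may be random. Set
\[
\tau_j=r_j\sqrt\nu,\qquad t_j=|\theta_j^\circ|/\tau_j,\qquad w_j=\lambda_j\tau_j^{q_j}/\nu .
\]
The conditions on the data are the following.
\begin{itemize}
\item[A1.] $2\langle u,\tilde\theta-\theta^\circ\rangle\le\frac12\|u\|^2+\nu|u_\bullet|_0$ whenever $|u_j|\le\max(2R,\tau_j)$ for all $j$.
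\item[A2.] $\|u\|^2\ge\phi\sum_{j\in S}(u_j/r_j)^2$ whenever $|u_\bullet|_0\le\sum_{j\in S}w_jt_j^{q_j}$.
\item[A3.] $\theta^\circ\in\Theta$, and $\phi t_j^2\ge1$ for $j\in S$.
\end{itemize}
The conditions on the penalties are these.
\begin{itemize}
\item[B1.] $w_j\ge5$ for $j\notin S$.
\item[B2.] $w_jt_j^{q_j-2}\le\phi/32$ for $j\in S$.
\item[B3.] $\mathcal B:=128\,\phi^{-1}\sum_{j\in S}q_j^2w_j^2t_j^{2q_j-2}<1$.
\end{itemize}

\begin{theorem}[Finite-sample oracle property]\label{th:gen}
On the event where A1--A3 and B1--B3 hold, every minimizer in \eqref{eq:est} satisfies
\[
\hat\theta_\bullet=0,\qquad \sgn\hat\theta_\star=\sgn\theta^\circ_\star,\qquad \|\hat\theta-\theta^\circ\|^2\le\nu\mathcal B .
\]
\end{theorem}

\begin{remark}\label{rem:fixed}
Theorem \ref{th:gen} contains the oracle result of \cite{DI}. Let $\mathfrak p$ and the interior point $\theta_0$ be fixed, and let $A_n=\diag(\rho_j)$ with $\rho_j\to0$. Assume, as there, that $A_n\hat GA_n$ converges in probability to a positive definite $G$ and that $A_n^{-1}(\tilde\theta-\theta_0)=O_p(1)$. Assume also that $\rho_j\lambda_j\to0$ on $S$ and $\rho_j^{q_j}\lambda_j\to\infty$ off $S$, in probability.

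Take $r_j=\hat G_{jj}^{-1/2}$ and $\nu=1+2\|\tilde\theta-\theta_0\|^2=O_p(1)$, and let $\phi$ be the least eigenvalue of $(r_j\hat G_{jj'}r_{j'})$. The left side of A1 vanishes if $u_\bullet=0$, and otherwise A1 follows from $\|\tilde\theta-\theta^\circ\|\le\|\tilde\theta-\theta_0\|$. Moreover $w_j$ has order $\lambda_j\rho_j^{q_j}$, and $t_j$ has order $1/\rho_j$ on $S$. So all the conditions hold with probability tending to one, and $\nu\mathcal B=o_p(1)$. The normal equations for $\theta^\circ$ then give
\[
P(\hat\theta_\bullet=0)\to1,\qquad
[A_n^{-1}(\hat\theta-\theta_0)]_\star=\big(\mathbf I\ \ G_{\star\star}^{-1}G_{\star\bullet}\big)A_n^{-1}(\tilde\theta-\theta_0)+o_p(1).
\]
This is \cite[Theorem 3]{DI}, without block diagonality of $G$ and with a weaker requirement than $\rho_j^{2-q_j}\lambda_j\to\infty$. If only $\rho_j\lambda_j=O_p(1)$ on $S$, letting $\nu$ diverge slowly gives \cite[Theorem 2]{DI}. The shape of $\Theta$ is immaterial here, because the proof compares $\hat\theta$ only with points tending to $\theta_0$.
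\end{remark}

\section{Application to stochastic differential equations}\label{sec4}

\subsection{High-dimensional diffusions}
Let $W$ be a standard Brownian motion in $\re^d$ with filtration $(\mathcal F_t)$, and let
\begin{equation}\label{eq:sde}
\de X_t^j=b_j(X_t)\,\de t+\sigma_j(X_t)\,\de W_t^j,\qquad j=1,\dots,d,\qquad X_0=x_0 .
\end{equation}
Denote the generator by $\mathcal A$. We estimate one equation at a time, say the first. Its coefficients are
\[
b_1(x)=c_1+\alpha_0'z(x),\qquad \sigma_1^2(x)=c_2+\beta_0'z(x),
\]
where $z:\re^d\to\re^p$ is known. The intercepts $c_1,c_2$ and the other equations are unknown, and $X^1$ may enter all of the equations. The two groups of parameters are $\theta^1=\alpha$ and $\theta^2=\beta$. Their true supports are $S_1,S_2$, and $s_i=\max(1,|S_i|)$.

We observe $X_0,X_\Delta,\dots,X_{n\Delta}$. Put $T=n\Delta$ and $\ell=\log(np)$. For a fixed $\epsilon>0$, we assume throughout that
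\begin{equation}\label{eq:scheme}
n^\epsilon\le T\le n^{1/2-\epsilon},\qquad \ell\le T .
\end{equation}
The upper bound on $T$ says that $n\Delta^2\le n^{-2\epsilon}$. The model may change with $n$. For each $n$, the maps $b=(b_j)$, $\sigma=(\sigma_j)$ and $z$ are smooth with bounded derivatives. The following bounds hold with a constant $L\ge1$ independent of $n$.
\begin{itemize}
\item[D1.] $b$ and $\sigma$ are $L$-Lipschitz for the Euclidean norms, and $L^{-1}\le\sigma_j\le L$.
\item[D2.] $z$ and $\mathcal Az$ are $L$-Lipschitz for the Euclidean norms, $|z_j|\le1$ and $|\mathcal Az_j|\le L$.
\item[D3.] $|c_1|+|\alpha_0|_1\le L$ and $|\beta_0|_1\le L$.
\end{itemize}
Identifiability is expressed through the quadratic covariation matrix of $z(X)$, by the event
\[
\mathcal E_n=\big\{[z(X)]_T\succeq L^{-1}T\,\mathbf I_p\big\}.
\]

\begin{remark}\label{rem:net}
Consider the network with $p=d$ and
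\[
b_j(x)=c_{1j}+\sum_{j'}\alpha_{jj'}\sin x_{j'},\qquad \sigma_j^2(x)=c_{2j}+\sum_{j'}\beta_{jj'}\sin x_{j'} .
\]
Suppose that the intercepts and the absolute row and column sums of both matrices are bounded, and that the $\sigma_j$ are bounded away from zero. The interactions need not be weak. Both matrices have bounded operator norm, and $\mathcal A\sin x_j=b_j\cos x_j-\frac12\sigma_j^2\sin x_j$. Hence D1--D3 hold for every equation.

The matrix $[z(X)]_T$ is diagonal, with entries $\int_0^T\sigma_j^2(X_t)\cos^2X_t^j\,\de t$. Also
\[
\mathcal A\cos^2x_j=\sigma_j^2(1-2\cos^2x_j)-2b_j\sin x_j\cos x_j\ge c-C\cos^2x_j .
\]
By It\^o's formula, $C\int_0^T\cos^2X^j_t\,\de t$ is at least $cT-1$ plus a martingale with bracket $O(T)$. Therefore $P(\mathcal E_n)\ge1-de^{-c'T}$ if $L$ and $T$ are large enough.
\end{remark}

\subsection{The estimator}
Divide the increments into blocks of $k+1$, where $k=\lceil\log^2n\rceil$. Put $h=(k+1)\Delta$ and $N=\lfloor n/(k+1)\rfloor$. For $0\le l<N$ let
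\[
Z_l=z(X_{lh}),\qquad D_l=X^1_{(l+1)h}-X^1_{lh},\qquad
V_l=\frac1{k\Delta}\sum_{j=0}^{k}\Big(X^1_{lh+(j+1)\Delta}-X^1_{lh+j\Delta}-\frac{D_l}{k+1}\Big)^2 .
\]
Subtracting the block mean in $V_l$ is what separates its noise from the regressors. Let $M=\lceil n^{1/4}\rceil$. For $l\ge M$, let $\hat v_l$ be the point of $[L^{-2},L^2]$ nearest to $(Mh)^{-1}\sum_{l'=l-M}^{l-1}D_{l'}^2$. Our loss is
\begin{equation}\label{eq:loss}
\mathfrak L_n(\alpha,\beta)=\min_{c_1,c_2\in\re}\sum_{l=M}^{N-1}\left\{\frac{(D_l-h(c_1+\alpha'Z_l))^2}{h\hat v_l}+\frac{k(V_l-c_2-\beta'Z_l)^2}{2\hat v_l^2}\right\}.
\end{equation}
Up to a constant it equals $\|\theta-\tilde\theta\|^2$ with $\hat G=\diag(\hat G^{11},\hat G^{22})$. These two matrices are empirical Fisher informations for $\alpha$ and $\beta$, with the intercepts eliminated.

From now on the tuning quantities are indexed by the group $i=1,2$. Given deterministic $q_i$ and $\nu_i$, we use \eqref{eq:est} with $R=2L$ and
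\[
r_1=L^{-2}T^{-1/2},\qquad r_2=L^{-2}n^{-1/2},\qquad \tau_i=r_i\sqrt{\nu_i},\qquad \lambda_i=5\nu_i\tau_i^{-q_i}.
\]
For $j\in S_i$ let $\mathsf t_j=|\theta^i_{0,j}|/\tau_i$, and define
\[
\bar s_i=\sum_{j\in S_i}\mathsf t_j^{q_i},\qquad \kappa_i=1+\frac{\bar s_i\ell}T,\qquad
\mathfrak b_i=q_i^2\kappa_i\sum_{j\in S_i}\mathsf t_j^{2q_i-2},\qquad \nu_1^0=s_1+\ell,\qquad \nu_2^0=\ell .
\]

\begin{theorem}[Selection consistency]\label{th:sel}
Assume D1--D3 and fix $a>0$. There are $C_0,C_1\ge1$ and $n_0$, depending only on $L,\epsilon,a$, such that the following holds for $n\ge n_0$ and each $i\in\{1,2\}$. If
\begin{equation}\label{eq:cond}
C_0\nu_i^0\le\nu_i\le r_i^{-2},\qquad \min_{j\in S_i}\mathsf t_j^{2-q_i}\ge C_1\kappa_i,\qquad C_1\mathfrak b_i\le1,
\end{equation}
then, with probability at least $P(\mathcal E_n)-n^{-a}$, every minimizer satisfies
\[
\sgn\hat\theta^i=\sgn\theta_0^i,\qquad
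(\hat\theta^i-\theta^{\circ,i})'\hat G^{ii}(\hat\theta^i-\theta^{\circ,i})\le C_1\nu_i\mathfrak b_i .
\]
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{th:an}
Assume D1--D3 and $P(\mathcal E_n)\to1$.
\begin{itemize}
\item[(i)] Suppose that \eqref{eq:cond} holds for $i=2$ and $\nu_2\mathfrak b_2\to0$. Then, for every sequence of nonzero vectors $u\in\re^{S_2}$,
\[
\frac{u'(\hat\beta-\beta_0)_\star}{(u'(\hat G^{22}_{\star\star})^{-1}u)^{1/2}}\stackrel{d}{\longrightarrow}N(0,1).
\]
\item[(ii)] Suppose that \eqref{eq:cond} holds for $i=1$, that $\nu_1\mathfrak b_1\to0$, and that $|S_1|\ge1$ is fixed. With $\bar z=(1,(z_j)_{j\in S_1})'$, suppose also that $T^{-1}\int_0^T(\bar z\bar z'/\sigma_1^2)(X_t)\,\de t$ converges in probability to a constant matrix. Then
\[
(\hat G^{11}_{\star\star})^{1/2}(\hat\alpha-\alpha_0)_\star\stackrel{d}{\longrightarrow}N(0,\mathbf I_{s_1}).
\]
\end{itemize}
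When both parts apply, the convergence is joint and the limits are independent.
\end{theorem}

Part (i) needs no law of large numbers for $X$ and allows $s_2\gg T$. For small exponents the conditions become explicit.

\begin{corollary}\label{cor}
Assume D1--D3 and $P(\mathcal E_n)\to1$. Let $s^*\ge s_1$ satisfy $s^*+\ell=o(T)$. Take $q_1,q_2\le1/n$, $\nu_1=C_0(s^*+\ell)$ and $\nu_2=C_0\ell$. There is $C_2=C_2(L,\epsilon,a)$ such that, if
\begin{equation}\label{eq:min}
\min_{j\in S_1}\alpha_{0,j}^2\ge C_2\frac{s^*+\ell}{T},\qquad
\min_{j\in S_2}\beta_{0,j}^2\ge C_2\frac{\ell}{n}\Big(1+\frac{s_2\ell}{T}\Big),
\end{equation}
then \eqref{eq:cond} holds for large $n$ and $\nu_i\mathfrak b_i\to0$, for $i=1,2$. In particular
\[
P(\sgn\hat\theta=\sgn\theta_0)\to1,\qquad \|\hat\theta-\theta^\circ\|\stackrel{p}{\longrightarrow}0,
\]
and Theorem \ref{th:an}(i) applies. The conclusions for each group require only the conditions on that group.
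\end{corollary}

The penalty on $\beta$ does not use $s_2$. Since $a$ is arbitrary, all $2d^2$ coefficients of the network in Remark \ref{rem:net} are selected simultaneously if $d$ grows polynomially in $n$ and each equation satisfies \eqref{eq:min}.

\subsection{Optimality}
Let $\mathcal V(s,\rho)$ be the set of vectors in $\re^p$ with exactly $s$ nonzero entries, each equal to $\pm\rho$.

\begin{theorem}[Lower bound]\label{th:low}
Let $(X^2,\dots,X^d)$ solve any known autonomous system, let $z$ depend only on these coordinates, and suppose that this system and $z$ satisfy D1--D2. Let $c_1=0$, $c_2=1$, $p\ge256$, $1\le s\le\sqrt{\min(n,p)}$ and $0<\rho\le1/(2s)$. There is $c=c(L)>0$ such that every estimator of the support fails with probability at least $1/2$ at some parameter in each of the following families:
\begin{itemize}
\item[(i)] $\alpha_0=0$ and $\beta_0\in\mathcal V(s,\rho)$, provided $\rho^2\le c\,\dfrac{\log p}{n}\Big(1+\dfrac{s\log p}{T}\Big)$;
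\item[(ii)] $\beta_0=0$ and $\alpha_0\in\mathcal V(s,\rho)$, provided $\rho^2\le c\,\dfrac{\log p}{T}$.
\end{itemize}
\end{theorem}

For instance, take independent Brownian motions and $z_j(x)=\sin x_{j+1}$. These families satisfy D1--D3 with an absolute constant, and $P(\mathcal E_n)\to1$ if $\log p=o(T)$, as in Remark \ref{rem:net}. For $p\ge n$, the condition on $\beta_0$ in \eqref{eq:min} is therefore optimal up to a constant. The condition on $\alpha_0$ is optimal when $s^*=O(\log p)$.

As an illustration, let $T=n^{1/4}$, $p=n^2$ and $s_2=n^{2/5}$. The smallest selectable diffusion parameters then have order $n^{-17/40}\log n$, rather than $(\log n/n)^{1/2}$.

\begin{remark}
This section requires linear parametrizations and independent driving noises. In fixed dimension, the nonlinear ergodic models of \cite{DI} remain covered by Remark \ref{rem:fixed}. Theorem \ref{th:sel} permits fixed exponents, but we reach the optimal threshold with exponents near the $\ell^0$ limit. As in \cite{DI}, the results concern global minimizers, and we make no claim about computing time. We do not know whether the term $s^*$ in \eqref{eq:min} is necessary under our assumptions.
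\end{remark}

\section{Proofs}\label{sec5}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Divide $\mathcal F_n$ by $\nu$ and $\theta_j$ by $\tau_j$. We may then suppose that $\nu=r_j=\tau_j=1$, $\lambda_j=w_j$ and $\hat G_{jj}\le1$. Put
\[
u=\hat\theta-\theta^\circ,\qquad e=\tilde\theta-\theta^\circ,\qquad \Phi=\sum_{j\notin S}\min(1,|u_j|),\qquad Q=\|u\|^2+\Phi .
\]
Form $u^*$ by rounding each $u_j$ with $j\notin S$ and $|u_j|<1$, independently, to $\sgn u_j$ with probability $|u_j|$ and to $0$ otherwise. With $\E^*$ the expectation over this rounding,
\[
\E^*u^*=u,\qquad \E^*|u^*_\bullet|_0=\Phi,\qquad \E^*\|u^*\|^2\le Q .
\]
Averaging A1 gives $2\langle u,e\rangle\le Q/2+\Phi$. By B1 the penalty off $S$ is at least $5\Phi$. Hence $\mathcal F_n(\hat\theta)\le\mathcal F_n(\theta^\circ)$ implies
\begin{equation}\label{eq:basic}
\frac Q2+3\Phi\le\sum_{j\in S}w_j\big(t_j^{q_j}-|\hat\theta_j|^{q_j}\big).
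\end{equation}
In particular $3\Phi\le\sum_{j\in S}w_jt_j^{q_j}$. By Markov's inequality, A2 applies to $u^*$ with probability at least $1/2$. Thus $Q\ge\phi|u_\star|^2/2$.

For $j\in S$, the difference $t_j^{q_j}-|\hat\theta_j|^{q_j}$ is at most $2q_jt_j^{q_j-1}|u_j|$ if $|u_j|\le t_j/2$, and at most $4t_j^{q_j-2}u_j^2$ otherwise. By B2 and the Cauchy--Schwarz inequality, the right side of \eqref{eq:basic} is at most
\[
2(\phi\mathcal B/128)^{1/2}|u_\star|+\frac\phi8|u_\star|^2\le\frac14\sqrt{\mathcal BQ}+\frac Q4 .
\]
It follows that $Q\le\mathcal B<1$, which proves the norm bound.

Let $j\notin S$, so that $|u_j|<1$. Applying A1 to plus and minus the $j$-th basis vector gives $2|(\hat Ge)_j|\le3/2$. Replacing $\hat\theta_j$ by zero therefore raises the quadratic term by at most
\[
u_j^2+2|u_j|\,\|u\|+\tfrac32|u_j|\le\tfrac92|u_j|,
\]
and lowers the penalty by at least $5|u_j|$. So $u_j=0$. Finally, for $j\in S$, A2 and A3 give $\phi u_j^2\le\|u\|^2<1\le\phi t_j^2$, so the signs agree.
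\end{proof}

We turn to Section \ref{sec4}. Below, $n$ is large. The constants $c,C$ depend only on $L,\epsilon,a$, and $C_\gamma$ may also depend on an arbitrary moment order $\gamma\ge2$. An event is \emph{typical} if its complement has probability $O(n^{-a-1})$. We write $v_l=\sigma_1^2(X_{lh})$, $\E_l=\E[\,\cdot\,|\mathcal F_{lh}]$, and $\mathcal S$ for the $\sigma$-field generated by $X_0,X_h,\dots,X_{Nh}$. The variables $Z_l,D_l,\hat v_l$ are $\mathcal S$-measurable.

By D1--D3, the processes $z_j(X)$, $b_1(X)$ and $\sigma_1^2(X)$ have bounded It\^o coefficients. So, for $t\le1$ and any starting point $x$,
\begin{equation}\label{eq:inc}
\|f(X_t)-f(x)\|_{L^\gamma}\le C_\gamma\sqrt t\quad(f=z_j,\,b_1,\,\sigma_1^2,\,\sigma_1),\qquad |\E_x\sigma_1^2(X_t)-\sigma_1^2(x)|\le Ct .
\end{equation}
Let $J_t=\partial X_t/\partial x$. By D1, the drift of $J_tu$ and the Hilbert--Schmidt norm of its diffusion coefficient are at most $L|J_tu|$. The Burkholder--Davis--Gundy inequality, whose constants do not depend on $d$, and Gronwall's lemma give
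\begin{equation}\label{eq:jac}
\|J_tu-u\|_{L^\gamma}\le C_\gamma\sqrt t\,|u|,\qquad t\le1 .
\end{equation}
Hence $x\mapsto\E_xf(X_t)$ has Lipschitz constant at most $C\,\mathrm{Lip}(f)$. The martingale $\E[f(X_t)|\mathcal F_{t'}]$, $t'\le t$, then has bracket at most $C\,\mathrm{Lip}(f)^2$, so
\begin{equation}\label{eq:var}
\Var_xf(X_t)\le C\,\mathrm{Lip}(f)^2,\qquad t\le1 .
\end{equation}

The first lemma replaces ergodicity by the roughness of the path.

\begin{lemma}\label{lem:design}
Let $K\ge1$ and $K\ell\le n^{4/5}$. On the intersection of $\mathcal E_n$ with a typical event,
\[
\frac1{N-M}\sum_{l=M}^{N-1}(u_0+u'Z_l)^2\ge\frac{c\,|u|^2}{1+K\ell/T}\qquad\text{for all }u_0\in\re\text{ and }|u|_0\le K .
\]
\end{lemma}

\begin{proof}
Let $H_0=\delta/(1+K\ell/T)$, with a small constant $\delta\le1$ chosen below. Since $H_0/h\to\infty$, some multiple $H$ of $h$ lies in $[H_0/2,H_0]$. The times $lh$, $M\le l<N$, split into $H/h$ progressions of step $H$. Each progression spans all of $[0,T]$ except a set of length at most $3$.

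Fix a progression and a unit vector $u$. Over a step $[t,t+H]$, write the increment of $u'z(X)$ as $U=\mu+\xi+\varrho$. Here $\xi$ is the martingale increment, with bracket $Q\le CH$, and $\mu$ is the conditional mean of $\int_t^{t+H}u'\mathcal Az(X_{t'})\,\de t'$ given $\mathcal F_t$. In this paragraph expectations are conditional on $\mathcal F_t$. We have $\E\xi^4\le CH^2$, and $\E\varrho^2\le CH^2$ by D2 and \eqref{eq:var}. For a constant $B$, the function $\varphi(y)=\min(y^2,BH)$ satisfies
\[
\varphi(y+y')\le2\varphi(y)+2\varphi(y'),\qquad \varphi(y)\ge y^2-y^4/(BH).
\]
With $\xi'$ a conditionally independent copy of $\xi$,
\[
2\E Q-CH/B\le\E\varphi(\xi-\xi')\le4\E\varphi(\mu+\xi)\le8\E\varphi(U)+CH^2 .
\]
Fix $B$ large. For all small $\delta$ we obtain $\E[\varphi(U)-Q/4]\ge-H/(32L)$.

There are at most $T/H$ steps, and $|\varphi(U)-Q/4|\le CH$. By Azuma's inequality,
\[
\sum U^2\ge\frac14\sum Q-\frac{T}{16L}
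\]
except with probability $e^{-c'T/H}\le e^{-c'K\ell/\delta}$, where $c'$ does not depend on $\delta$. On $\mathcal E_n$ we have $\sum Q\ge T/L-C\ge T/(2L)$, and hence $\sum U^2\ge T/(16L)$.

Take an $n^{-2}$-net of the unit sphere on each support of size $\min(\lfloor K\rfloor,p)$. Together these nets have at most $e^{3K\ell}$ points. For small $\delta$, a union bound covers all the points and all the progressions. On each support, $(\sum U^2)^{1/2}$ is a seminorm in $u$ bounded by $2n|u|$. So $\sum U^2\ge cT|u|^2$ whenever $|u|_0\le K$. Summing over the progressions gives $4\sum_l(u_0+u'Z_l)^2\ge cT(H/h)|u|^2\ge cNH|u|^2$.
\end{proof}

Let $g_1,\dots,g_k$ be an orthonormal basis of the functions in $L^2[0,h]$ that are constant on each sampling interval and have integral zero. Then $\eta=(\int_0^hg_j\,\de W^1)_{j\le k}$ is standard normal. The next lemma shows that $\eta$ is nearly independent of the whole vector $X_h$, whatever its dimension.

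\begin{lemma}\label{lem:stein}
For every starting point $x$ there is a variable $\Xi=\Xi(x,X_h)$, with $\|\Xi\|_{L^\gamma}\le C_\gamma k^2\sqrt h$, such that
\[
\big|\E_x[f(\eta)|X_h]-\E f(\eta)\big|\le B\,\Xi
\]
whenever $f\in C^2(\re^k)$ has first and second partial derivatives bounded by $B$.
\end{lemma}

\begin{proof}
Let $\mathbf e_1$ be the first basis vector of $\re^d$ and define the adapted process
\[
\psi_t=\sigma_1(x)\diag(\sigma(X_t))^{-1}J_t\mathbf e_1 .
\]
By \eqref{eq:inc} and \eqref{eq:jac}, $\|\psi_t-\mathbf e_1\|_{L^\gamma}\le C_\gamma\sqrt h$ for $t\le h$. Consequently
\[
\int_0^hg_j\psi_t'\,\de W_t=\eta_j+E_j,\qquad \int_0^hg_jg_{j'}\psi_t^1\,\de t=\mathbf 1_{j=j'}+E_{jj'},
\]
where $E_j$ and $E_{jj'}$ have $L^\gamma$ norms at most $C_\gamma\sqrt h$.

We use two standard facts \cite[Sections 1.3 and 2.3]{nualart}. The Malliavin derivative of $X_h$ is $\mathsf D_tX_h=J_hJ_t^{-1}\diag(\sigma(X_t))$. Also $\E[Y\int\chi'\de W]=\E\int(\mathsf D_tY)\chi_t\,\de t$ for $Y\in\mathbb D^{1,2}$ and adapted square integrable $\chi$. The direction $\chi=g_j\psi$ leaves the endpoint fixed:
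\[
\int_0^h(\mathsf D_tX_h)\,g_j(t)\psi_t\,\de t=\sigma_1(x)J_h\mathbf e_1\int_0^hg_j(t)\,\de t=0 .
\]

The function $U(y)=\int_0^\infty\{\E f(e^{-t}y+\sqrt{1-e^{-2t}}\,\eta)-\E f(\eta)\}\,\de t$ solves Stein's equation
\[
\sum_j(y_j\partial_jU-\partial_{jj}U)=f-\E f(\eta),
\]
and its first and second partial derivatives are bounded by $B$. Apply the duality formula to $Y=\varphi(X_h)\partial_jU(\eta)$, with $\varphi\in C_c^\infty(\re^d)$, and sum over $j$. The term containing $\nabla\varphi$ vanishes. As $\varphi$ is arbitrary,
\[
\E_x[f(\eta)|X_h]-\E f(\eta)=\E_x\Big[\sum_{j,j'}\partial_{jj'}U(\eta)E_{jj'}-\sum_j\partial_jU(\eta)E_j\,\Big|\,X_h\Big].
\]
Take $\Xi=\E_x[\sum|E_{jj'}|+\sum|E_j|\,|\,X_h]$.
\end{proof}

Write the $i$-th part of \eqref{eq:loss} as a least squares problem with design $\bA$ and error vector $e$. The rows of $\bA$ and the entries of $e$ are
\begin{align*}
i=1:&\quad (h/\hat v_l)^{1/2}(1,Z_l'),& e_l&=(h\hat v_l)^{-1/2}(D_l-hb_1(X_{lh})),\\
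i=2:&\quad (k/2)^{1/2}\hat v_l^{-1}(1,Z_l'),& e_l&=(k/2)^{1/2}\hat v_l^{-1}(V_l-v_l).
\end{align*}
Row $l$ is measurable with respect to both $\mathcal F_{lh}$ and $\mathcal S$. We call $\xi$ $\omega$-sub-Gaussian if $\E e^{t\xi}\le e^{\omega^2t^2/2}$ for all real $t$.

\begin{lemma}\label{lem:noise}
On a typical event, $\max_l|\hat v_l-v_l|\le n^{-1/10}$ and $e=e^0+e^1+e^2$, where:
\begin{itemize}
\item[(a)] $|e^2|\le n^{-\epsilon/2}$;
\item[(b)] $e_l^1$ is $\mathcal F_{(l+1)h}$-measurable and $\omega_i$-sub-Gaussian given $\mathcal F_{lh}$, with $\omega_1=C$ and $\omega_2=Cn^{\epsilon/4}\sqrt\Delta$;
\item[(c)] $e^0=0$ if $i=1$. If $i=2$, then on a typical event in $\mathcal S$ the $e_l^0$ are independent and $C$-sub-Gaussian given $\mathcal S$, with conditional variances $1+o(1)$ uniformly in $l$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:inc} and Burkholder's inequality, $\|\hat v_l-v_l\|_{L^\gamma}\le C_\gamma(M^{-1/2}+\sqrt{Mh})\le C_\gamma n^{-1/8}$. Markov's inequality with large $\gamma$ gives the first claim.

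For $i=1$ take $e_l^1=(h\hat v_l)^{-1/2}\int_{lh}^{(l+1)h}\sigma_1(X_t)\,\de W_t^1$. The remainder satisfies $\|e_l^2\|_{L^\gamma}\le C_\gamma h$. Since $\sqrt Nh\le C\sqrt k\,n^{-\epsilon}$, (a) holds on a typical event.

Let $i=2$. Denote by $\eta^{(l)}$ and $\Xi_l$ the variables of Lemma \ref{lem:stein} for block $l$. Shifting the $g_j$ to that block, we have $V_l=k^{-1}\sum_j(\int g_j\,\de X^1)^2$. By \eqref{eq:inc},
\[
V_l=v_l|\eta^{(l)}|^2/k+\varrho_l,\qquad (\E_l|\varrho_l|^\gamma)^{1/\gamma}\le C_\gamma\sqrt h .
\]
For $t<t'$ in the block, \eqref{eq:inc} also gives $\E_l[(X^1_{t'}-X^1_t)b_1(X_{t'})]=O(h)$. By It\^o's formula, $\E_l(X^1_{t'}-X_t^1)^2=(t'-t)(v_l+O(h))$. Now $k\Delta V_l$ is the sum of the squared increments minus $D_l^2/(k+1)$. Hence $\E_lV_l=v_l+O(h)$, that is, $|\E_l\varrho_l|\le Ch$.

Put $F^0(y)=(|y|^2-k)/\sqrt{2k}$. The chi-square tail bound gives $P(|F^0(\eta)|>t)\le2e^{-t^2/4}$ for $t\le\sqrt{k/2}$. Let $\Lambda^2=4(a+4)\log n$. Choose a smooth $\vartheta$ that is the identity on $[-\Lambda,\Lambda]$ and is constant on each side of $[-2\Lambda,2\Lambda]$, with $|\vartheta(t)|\le\min(|t|,2\Lambda)$ and $|\vartheta'|,|\vartheta''|\le C$. Set $F=\vartheta\circ F^0$ and $F_l=F(\eta^{(l)})$. Then $F_l=F^0(\eta^{(l)})$ for all $l$ on a typical event, and
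\[
|\E F_l|\le n^{-1},\qquad \E F_l^2\to1,\qquad \E e^{cF_l^2}\le2 .
\]
The first and second partial derivatives of $F$ are bounded by $C$. If $c$ is small, those of $F^2$ and $e^{cF^2}$ are bounded by $n^{1/8}$.

The law of $(X_{(l+1)h},\eta^{(l)})$ given $\mathcal F_{lh}$ depends only on $X_{lh}$. So the $\eta^{(l)}$ are independent given $\mathcal S$, and the conditional law of $\eta^{(l)}$ depends only on $(X_{lh},X_{(l+1)h})$. Since $k^2\sqrt h\le Ck^{5/2}n^{-1/4-\epsilon/2}$, the event $\{\max_l\Xi_l\le n^{-1/4}\}\in\mathcal S$ is typical. On this event, Lemma \ref{lem:stein} gives, uniformly in $l$,
\[
\zeta_l:=\E[F_l|\mathcal S]=o(1),\qquad \E[F_l^2|\mathcal S]=1+o(1),\qquad \E[e^{cF_l^2}|\mathcal S]\le3 .
\]
Thus $e_l^0=(v_l/\hat v_l)(F_l-\zeta_l)$ satisfies (c).

On a typical event, $e_l-e_l^0$ equals $R_l:=\hat v_l^{-1}(\sqrt{k/2}\,\varrho_l+v_l\zeta_l)$. This variable is $\mathcal F_{(l+1)h}$-measurable. Lemma \ref{lem:stein} and the identity $\E_l\zeta_l=\E F_l$ give
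\[
(\E_l|R_l|^\gamma)^{1/\gamma}\le C_\gamma k^2\sqrt h,\qquad |\E_lR_l|\le Ckh .
\]
Let $R_l^*=R_l\mathbf 1\{|R_l|\le n^{\epsilon/4}\sqrt\Delta\}$. Taking $\gamma$ large shows that $R_l^*=R_l$ for all $l$ on a typical event, and that $|\E_lR^*_l|\le Ckh$. Put $e_l^2=\E_lR_l^*$ and $e_l^1=R_l^*-e_l^2$. Hoeffding's lemma gives (b), and $|e^2|\le Ck^{3/2}n^{-\epsilon}$ gives (a).
\end{proof}

For $I\subset\{1,\dots,p\}$, let $\bA_I$ consist of the intercept column and the columns in $I$. Let $P_I$ be the orthogonal projection onto their span. We use the self-normalized inequality of \cite[Theorem 1]{aps}. For predictable rows, noise as in (b), and a deterministic positive definite matrix $\Omega$, it states that with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:self}
\big|(\Omega+\bA_I'\bA_I)^{-1/2}\bA_I'e^1\big|^2\le\omega_i^2\big\{\log\det(\mathbf I+\Omega^{-1}\bA_I'\bA_I)+2x\big\}.
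\end{equation}
We always take $\Omega$ diagonal and bound the determinant by Hadamard's inequality. Each column of $\bA$ has squared norm at most $r_i^{-2}$.

\begin{proof}[Proof of Theorem \ref{th:sel}]
The objective function separates over the groups, so we apply Theorem \ref{th:gen} to group $i$ alone. We drop the index $i$ where possible. We work on the intersection of $\mathcal E_n$ with finitely many typical events.

\emph{Step 1: the design.} By \eqref{eq:cond}, $\mathsf t_j\ge1$. Hence $|S|\le\bar s\le\sum_j\mathsf t_j\le L/\tau$. With $K=9\bar s+2$, this gives
\begin{equation}\label{eq:size}
2s\le K\le\frac{C}{r\sqrt\ell},\qquad \kappa_1\le C,\qquad r^2K\kappa\le CT^{-1/2}.
\end{equation}
In particular $K\ell\le Cn^{3/4}$, so Lemma \ref{lem:design} applies. Let $\bar u=(u_0,u)$ with $|u|_0\le K$, and let $\mathsf m^2$ be the mean of $(u_0+u'Z_l)^2$ over $l$. Then $|\bA\bar u|^2\ge c\,\mathsf m^2/r^2$ and $|u|^2\le C\kappa\,\mathsf m^2$. Moreover $|u_0|$ and $\max_l|u_0+u'Z_l|$ are at most $\mathsf m+2|u|_1\le C\sqrt{K\kappa}\,\mathsf m$. Therefore
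\begin{equation}\label{eq:design}
|\bA\bar u|^2\ge c\Big(u_0^2+\frac{|u|^2}{r^2\kappa}\Big),\qquad
\max_l(\bA\bar u)_l^2\le\frac{CK\kappa}N|\bA\bar u|^2 .
\end{equation}

\emph{Step 2: the noise.} Let $J$ range over the nonempty subsets of $S^c$. A family of bounds, each failing with probability at most $e^{-(a+3)|J|\ell}$, holds simultaneously on a typical event. Thus \eqref{eq:self} with $\Omega=(np)^{-2}\mathbf I$ gives
\begin{equation}\label{eq:crude}
|(\bA\bar u)'e^1|\le C\omega_i\sqrt{(s+|J|)\ell}\,\Big(|\bA\bar u|+\frac{|\bar u|}{np}\Big)
\end{equation}
for all $J$ and all $\bar u$ with $u$ supported in $S\cup J$.

For $i=1$, use \eqref{eq:self} also with $\Omega=\diag(1,T,\dots,T)$. By \eqref{eq:size} and \eqref{eq:design}, $\bA_I'\bA_I\succeq c\,\Omega$ when $|I|\le2s$. Hence
\begin{equation}\label{eq:n1}
|P_Se^1|^2\le C(s+\ell),\qquad |P_{S\cup J}e^1|^2\le C(s+|J|\ell)\quad\text{for }|J|\le s .
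\end{equation}

For $i=2$, we have $\omega_2^2s\le Cn^{\epsilon/2}\Delta\sqrt n\le Cn^{-\epsilon/2}$. Apply \eqref{eq:self} with $I=S$, $\Omega=\mathbf I$ and $x=(a+1)\log n$. Together with \eqref{eq:design}, it gives
\begin{equation}\label{eq:n2}
|P_Se^1|^2\le C\omega_2^2s\log n=o(1).
\end{equation}
Given $\mathcal S$, the matrix $P_{S\cup J}-P_S$ is a fixed projection of rank at most $|J|$. Lemma \ref{lem:noise}(c) and a $1/2$-net of the unit sphere of its range yield
\begin{equation}\label{eq:n3}
|(P_{S\cup J}-P_S)e^0|^2\le C|J|\ell\qquad\text{for all }J .
\end{equation}

\emph{Step 3: condition A1.} Since $\tau\le1$, we consider $u$ with $\max_j|u_j|\le4L$. Let $J$ be the support of $u_\bullet$, and choose $u_0$ to minimize $|\bA\bar u|$. Then $|u_0|\le|u|_1$, so $|\bar u|\le np$. Also $|\bA\bar u|=\|u\|$, and the normal equations give
\[
\langle u,\tilde\theta-\theta^\circ\rangle=(\bA\bar u)'(\mathbf I-P_S)e=(\bA\bar u)'(P_{S\cup J}-P_S)e .
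\]
This vanishes if $J$ is empty. Otherwise we bound the three parts of $e$ in turn.
\begin{itemize}
\item The part $e^2$ contributes at most $\|u\|$.
\item The part $e^0$ contributes at most $C\sqrt{|J|\ell}\,\|u\|$, by \eqref{eq:n3}.
\item If $i=1$ and $|J|\le s$, the part $e^1$ is bounded by \eqref{eq:n1}. In the other cases $\omega_i^2(s+|J|)\le C|J|$. We then bound it by $|(\bA\bar u)'e^1|+\|u\|\,|P_Se^1|$ and use \eqref{eq:crude}--\eqref{eq:n2}.
\end{itemize}
Altogether,
\[
2\langle u,\tilde\theta-\theta^\circ\rangle\le C\sqrt{\nu^0|J|}\,(\|u\|+1)\le\tfrac12\|u\|^2+C'\nu^0|J| .
\]
So A1 holds if $C_0\ge C'$.

\emph{Step 4: the remaining conditions.} For $j\in S$ we have $\theta_j^\circ-\theta_{0,j}=y_j'e$, with $y_j$ an $\mathcal S$-measurable vector in the range of $P_S$. By \eqref{eq:design}, $|y_j|^2=(\hat G_{\star\star}^{-1})_{jj}\le Cr^2\kappa$. Lemma \ref{lem:noise}(c) gives $|y_j'e^0|\le C\sqrt\ell\,|y_j|$ for all $j$ on a typical event. With \eqref{eq:n1}, \eqref{eq:n2} and \eqref{eq:cond},
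\[
|\theta_j^\circ-\theta_{0,j}|\le Cr\sqrt{\kappa\nu^0}\le C\tau\sqrt\kappa\le|\theta_{0,j}|/2
\]
if $C_1$ is large. Thus $\theta^\circ\in\Theta$, $\sgn\theta^\circ=\sgn\theta_0$, and $\mathsf t_j/2\le t_j\le3\mathsf t_j/2$.

All the $w_j$ equal $5$, which gives B1. Since $|S|+5\sum_{j\in S}t_j^q\le K$, \eqref{eq:design} gives A2 with $\phi=c/\kappa$. For large $C_1$, the second condition in \eqref{eq:cond} gives A3 and B2. Finally $\mathcal B\le C\mathfrak b\le C/C_1<1$. Theorem \ref{th:gen} now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:an}]
By Theorem \ref{th:sel} and the Cauchy--Schwarz inequality, we may replace $\hat\theta$ by $\theta^\circ$.

(i) The statistic is then $y'e$, where $y$ is an $\mathcal S$-measurable unit vector in the range of $P_{S_2}$. By Lemma \ref{lem:noise}(a) and \eqref{eq:n2}, $y'e=y'e^0+o_p(1)$. By \eqref{eq:size} and \eqref{eq:design}, $\max_ly_l^2\le CkT^{-1/2}\to0$ with probability tending to one. Lemma \ref{lem:noise}(c) and Lyapunov's theorem show that the conditional law of $y'e^0$ given $\mathcal S$ converges in probability to $N(0,1)$.

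(ii) Let $\Gamma$ be the assumed limit. By \eqref{eq:inc} and the uniform consistency of $\hat v_l$, we have $T^{-1}\bA_{S_1}'\bA_{S_1}\to\Gamma$ in probability. Lemma \ref{lem:design} with $K=s_1$, and the argument of Step 1 for the intercept, show that $\Gamma$ is positive definite.

We have $\E_l(e_l^1)^2=(v_l+O(h))/\hat v_l$, and the rows of $T^{-1/2}\bA_{S_1}$ are $O(N^{-1/2})$. The martingale central limit theorem and Lemma \ref{lem:noise}(a) give $T^{-1/2}\bA_{S_1}'e\to N(0,\Gamma)$ in law. So $\sqrt T(\alpha^\circ-\alpha_0)_\star$ is asymptotically centered normal, with covariance the $S_1$-block of $\Gamma^{-1}$. This block is the limit of $T(\hat G^{11}_{\star\star})^{-1}$.

Finally, $\alpha^\circ$ and $\hat G^{11}$ are $\mathcal S$-measurable, while the limit in (i) holds conditionally on $\mathcal S$. This gives joint convergence and independence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
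For large $C_2$, \eqref{eq:min} and D3 give $1\le\mathsf t_j\le L^3\sqrt n$. Hence $\mathsf t_j^{q_i}\le2$ and $\bar s_i\le2s_i$ for large $n$. The bounds \eqref{eq:size} used only $\mathsf t_j\ge1$ and $\nu_i\ge\ell$, so $\kappa_1\le C$ and $s_i\le C\sqrt n$. Also $\kappa_2\le2(1+s_2\ell/T)$. Thus \eqref{eq:min} implies $\mathsf t_j^{2-q_i}\ge\mathsf t_j^2/2\ge C_1\kappa_i$ if $C_2$ is large. It follows that $\mathfrak b_i\le2s_i/n^2\le Cn^{-3/2}$. Since $\nu_i\le r_i^{-2}\le Cn$ for large $n$, we get $\nu_i\mathfrak b_i\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Draw the parameter uniformly from $\mathcal V(s,\rho)$. Reveal the whole path of $(X^2,\dots,X^d)$, which is independent of the parameter and of $W^1$. Let $\mathcal I$ be the mutual information between the parameter and the observed increments of $X^1$, given this path. We have $\log\binom ps\ge\frac s2\log p$ and $\log2\le\frac18\log p$. By Fano's inequality it suffices to show that $\mathcal I\le\frac s8\log p$.

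As in \cite{yb}, we bound $\mathcal I$ by the mean Kullback--Leibler divergence from a reference law of our choice. Because the signs are independent, the random parameter $\theta$ satisfies
\begin{equation}\label{eq:signs}
\E(\theta'z(X_t))^2\le s\rho^2,\qquad \E\big(\theta'z(X_t)-\theta'z(X_{t'})\big)^2\le Cs\rho^2|t-t'| .
\end{equation}
In case (ii), the reference law of Brownian increments gives $\mathcal I\le Ts\rho^2/2$, which suffices.

In case (i), let $Y_l=\Delta^{-1/2}(X^1_{l\Delta}-X^1_{(l-1)\Delta})$ for $1\le l\le n$. Given the path and the parameter, these variables are independent and centered normal, with variances
\[
\bar v_l=1+\frac1\Delta\int_{(l-1)\Delta}^{l\Delta}\beta_0'z(X_t)\,\de t\in[\tfrac12,\tfrac32].
\]
Let $\pi_l\in[\frac12,\frac32]$ be a function of $Y_1,\dots,Y_{l-1}$. Take the reference law under which $Y_l$ is $N(0,\pi_l)$ given the past. The chain rule gives
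\[
\mathcal I\le C\sum_{l=1}^n\E(\bar v_l-\pi_l)^2 .
\]
If $s\log p\le T$, take $\pi_l=1$. Then $\mathcal I\le Cns\rho^2\le2Cc\,s\log p$, which suffices for small $c$.

If $s\log p>T$, fix an integer $w\ge1$. Take $\pi_l=1$ for $l\le w$. For $l>w$, take the point of $[\frac12,\frac32]$ nearest to the mean of $Y_{l-w}^2,\dots,Y_{l-1}^2$. By \eqref{eq:signs} and $T\ge1$,
\[
\mathcal I\le Cws\rho^2+Cn\big(w^{-1}+s\rho^2w\Delta\big)\le C'\big(n/w+s\rho^2wT\big).
\]
Choose $w=\lceil n/(\delta s\log p)\rceil$ with $0<\delta\le1$. Since $s\log p\le n$, we have $w\le2n/(\delta s\log p)$. In the present case $\rho^2\le2cs(\log p)^2/(nT)$, and so
\[
\mathcal I\le C'(\delta+4c/\delta)\,s\log p .
\]
Taking first $\delta$ and then $c$ small completes the proof.
\end{proof}

\end{document}
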